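# THE WORST CASE OF THE ACCELERATED GREEDY ALGORITHM FOR EUCLIDEAN CENTER LOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract :**

Consider $n$ points of $\mathbb R^d$, with $d$ fixed. The greedy algorithm for center location ($k$-medoids) opens centers at these points one by one. Each time it reduces as much as possible the unweighted sum of the Euclidean distances from the points to their nearest center. We determine, up to factors depending only on $d$, the worst-case number of gain evaluations made by Minoux's accelerated ("lazy") version of this algorithm.

For $d\ge2$ we construct instances on which $k$ steps require $\Omega(n\min\{k,n^{1-1/d}\})$ evaluations. We then prove a matching upper bound: no point is ever evaluated more than $O(n^{1-1/d})$ times. On the line the worst case is $\Theta(n\log 2k)$. No assumption is made on the distribution of the points or on the ratios of their distances. With weighted points in the plane, or with squared distances on the line, the worst case returns to $\Theta(nk)$.

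## I - INTRODUCTION

The accelerated greedy algorithm (AG) of MINOUX [1] keeps the last computed gain of each element, and recomputes it only when it becomes the largest value kept. For a submodular function it returns a greedy solution, often at a small fraction of the cost of the standard greedy algorithm (SG) [1] [2]. Minoux observed two or three evaluations per step on network problems. He also pointed out that, for general submodular functions, there are instances on which nothing is saved.

This leaves open what happens on the particular problems for which (AG) was proposed. We answer the question for center location, Example 2 of [1], when the customers are points of a Euclidean space, have equal demands, and are also the possible locations. Here (SG) is the BUILD procedure of KAUFMAN and ROUSSEEUW [3], and the quality of its solutions is studied in [4].

To our knowledge, no worst-case bound better than the trivial $O(nk)$ has been given for $k$ steps of (AG) on this problem. The faster methods of [5] and [6] need not return a greedy solution. The method of [7] samples customers, and its analysis makes distributional assumptions. The closest worst-case result we know concerns a different rule: HAR-PELED and MENDEL [8] compute farthest-point orderings efficiently in doubling metrics. The priority of a point is there its distance to the centers, whereas a gain also depends on remote customers.

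Let $T_d(n,k)$ be the largest number of evaluations made by (AG) in at most $k$ steps on $n$ points of $\mathbb R^d$. We prove that, for fixed $d$ and all $1\le k\le n$,

$$T_1(n,k)=\Theta(n\log 2k),\qquad T_d(n,k)=\Theta\big(n\min\{k,\,n^{1-1/d}\}\big)\quad(d\ge2).$$

Thus, in the plane, acceleration may save only a constant factor during the first $\sqrt n$ steps, yet a complete run always takes $O(n^{3/2})$ evaluations. The lower bound (section IV) is caused by a single remote customer. The upper bound occupies sections V and VI, and the line is treated in section VII.

We use the radius introduced by METTU and PLAXTON [9]. Packing arguments based on such a Lipschitz radius are familiar from mesh generation [10]. Lemma 3 is a local form of the classical insensitivity of medians to outliers.

## II - THE EUCLIDEAN CENTER LOCATION PROBLEM

Let $P$ be a family of $n$ points of $\mathbb R^d$. Several points may share a location. For $\emptyset\ne S\subset P$ put

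$$f(S)=-\sum_{p\in P}\operatorname{dist}(p,S).$$

Take $\operatorname{dist}(p,\emptyset)$ to be a constant larger than the diameter of $P$. A common installation cost would lower all gains equally and could only stop the algorithm earlier, so we omit it.

A greedy run starts from $S_0=\emptyset$. At step $t=0,1,\dots$ write

$$\delta_t(p)=\operatorname{dist}(p,S_t),\qquad u_t(p,x)=(\delta_t(p)-|p-x|)^+,\qquad \Delta_t(x)=\sum_{p\in P}u_t(p,x).$$

Then $\Delta_t(x)=f(S_t+x)-f(S_t)$ is the *gain* of $x$. We call $p$ a *client* of $x$ if its *contribution* $u_t(p,x)$ is positive. By the triangle inequality, every contribution to $x$ is at most $\delta_t(x)$.

The run selects a point $s_t$ of maximum gain $g_t$ and sets $S_{t+1}=S_t+s_t$. It stops if $g_t=0$ or if $k$ centers are open. At step $t$, the contribution of $p$ to $x$ falls by exactly $\min\{u_t(p,x),u_t(p,s_t)\}$. In particular, $\Delta_t(x)$ and $g_t$ are nonincreasing in $t$.

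Throughout, $C$ and $c$ denote positive constants depending only on $d$, which may change from line to line. The constants in $O$, $\Omega$ and $\Theta$ also depend only on $d$. Logarithms are to base 2.

## III - THE ACCELERATED GREEDY ALGORITHM

An *evaluation* of $x$ is a computation of its current gain. The algorithm of [1] reads as follows.

**Algorithm (AG)**

(a) At step 0, evaluate every point and store the values.

(b) At step $t$, take a point $x\notin S_t$ of largest stored value, breaking ties arbitrarily.

(c) If $x$ has not been evaluated at step $t$, evaluate it and store the new value. If another point outside $S_t$ now has a strictly larger stored value, return to (b).

(d) If the value of $x$ is zero, stop. Otherwise select $s_t=x$ and, unless $k$ centers are open, begin step $t+1$ at (b).

**Lemma 1 :** *Let $t<t'$.*

*(i) If $x$ is evaluated at steps $t$ and $t'$, then $g_{t'}\le\Delta_t(x)$.*

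*(ii) If moreover $\Delta_{t'}(x)=\Delta_t(x)>0$, then $x=s_{t'}$.*

*(iii) If $x\notin S_{t+1}$ and $\Delta_t(x)>g_{t'}$, then $x$ is evaluated at some step of $(t,t']$.*

*Proof :* Stored values are upper bounds on current gains, and only a largest stored value is recomputed. This gives (i). If that value does not change, it is still largest, which gives (ii). At the end of step $t'$ all remaining stored values are at most $g_{t'}$, and a point is always evaluated at the step which selects it. This gives (iii). $\square$

For $t\ge1$ with $g_t>0$, define the *radius* $\rho_t(x)$ (cf. [9]) and the *mass* $m_t(x)$ of $x\in P$ by

$$\sum_{p\in P}(\rho_t(x)-|p-x|)^+=g_t,\qquad m_t(x)=\frac{g_t}{\rho_t(x)}=\sum_{p\in P}\Big(1-\frac{|p-x|}{\rho_t(x)}\Big)^+ .$$

Both are nonincreasing in $t$. The radius is 1-Lipschitz in $x$, and $1\le m_t(x)\le n$. If $N(x,a)$ is the number of points at distance at most $a$ from $x$, then

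$$\tfrac12N(x,\rho_t(x)/2)\le m_t(x)\le N(x,\rho_t(x)).\tag{1}$$

**Lemma 2 :** *There is a constant $C_0\ge1$ such that, for every such step, every $x\in P$, $z\in\mathbb R^d$ and $D>0$:*

*(i) $\delta_t(x)\le\min\{g_t,\,2\rho_t(x)\}$;*

*(ii) at most $C_0g_t/D$ points $p$ satisfy $D\le|p-z|\le\delta_t(p)$;*

*(iii) $\Delta_t(x)\le C_0\,\delta_t(x)\,m_t(x)$;*

*(iv) at most $C_0g_t/D$ points $p$ satisfy $|p-z|\le\delta_t(p)$ and $\rho_t(p)\ge D$.*

*Proof :* (i) follows from $g_t\ge\Delta_t(x)\ge\sum_p(\delta_t(x)-2|p-x|)^+$.

(ii) Cut the shell $2^jD\le|p-z|<2^{j+1}D$ into $C$ pieces of diameter at most $2^{j-1}D$. If a piece contains $h$ of the points considered, each of them has gain at least $h2^{j-1}D$. So $h\le 2^{1-j}g_t/D$. Sum over $j\ge0$.

(iii) By (1), $x$ has at most $2m_t(x)$ clients within distance $\rho_t(x)/2$. By (ii), it has at most $Cm_t(x)$ others. Each contributes at most $\delta_t(x)$.

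(iv) By (ii), only the points within distance $D$ of $z$ remain to be counted. Cut this ball into $C$ pieces of diameter at most $D/2$. By (1), a piece containing a point of radius at least $D$ contains at most $2g_t/D$ points. $\square$

## IV - A FAMILY OF DIFFICULT EXAMPLES

**Theorem 1 :** *Let $d\ge2$ and $1\le k\le n$. There are $n$ points of $\mathbb R^d$ on which (AG) makes $\Omega(n\min\{k,n^{1-1/d}\})$ evaluations within $k$ steps, however ties are broken.*

In the example, a quarter of the points share one remote client. Successive centers come slightly closer to this client, and each of them makes all these stored values out of date.

*Proof :* Let $q=\min\{\lfloor(k-1)/3\rfloor,\lfloor cn^{1-1/d}\rfloor\}$, with $c$ small. If $q<2$, the $n$ evaluations of step 0 suffice. Assume $q\ge2$.

**Construction.** Put $\sigma=100C_0$, $R=\lceil C\sigma q^{1/(d-1)}\rceil$ and $w=100R$. Let $\Sigma$ be the sphere of radius $R$ about the origin, and let $v$ be a unit vector. For $C$ large we can choose $y_1,\dots,y_q\in\Sigma$, within $R/10$ of $Rv$ and at mutual distances at least $\sigma$. Near each $y_i$ we place a *cell* of four locations:

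- $x_i^+,x_i^-\in\Sigma$, at distance $3/2$ from each other and symmetric about the line through $0$ and $y_i$, with $w$ points each;
- $a_i$, on this line, outside $\Sigma$ and at distance 1 from $x_i^\pm$, with $10w$ points;
- $b_i$, with one point, in the open ball of radius $1/10$ about $a_i+y_i/R$.

The distances between the locations of a cell lie strictly between $0.9$ and $2$. For each of $x_i^+,x_i^-,b_i$, the unique nearest other location is $a_i$. Different cells are at least $\sigma-4$ apart.

Place one more point $z$ at the origin. So far we have used $O(q^{d/(d-1)})\le n/5$ points. Place $M=\lfloor n/4\rfloor$ points at

$$e=-(R-r)v,\qquad r=\frac{w}{M+1}<1,$$

and all remaining points, more than $n/2$ of them, at $o=-Rv$. We shall perturb this instance slightly, after examining its first steps.

**Steps $0$ to $q$.** Step 0 opens $o$, since a location holding a strict majority is the unique median. From then on the gain of $e$ is at most $nr\le4w$.

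We claim that steps $1,\dots,q$ open one center in each cell. While some cell $i$ has no center, $a_i$ has gain at least $10w(\sigma-4)\ge9w\sigma$. This excludes $e$.

It also excludes $z$. At step 1, every cell point contributes at least $R/2$ more to $a_1$ than to $z$, and the only other client of $z$ is itself, contributing $R$. After step 1, $z$ is its own only client.

Finally, let $x$ lie in a cell which already has a center. Then $\delta_t(x)\le2$, and

$$\sum_p(\sigma/2-|p-x|)^+\le13w\sigma/2<g_t .$$

So $\rho_t(x)\ge\sigma/2$, and Lemma 2 (iii) gives $\Delta_t(x)\le4C_0g_t/\sigma<g_t$. The claim follows.

**Removal of ties.** We choose the $b_i$ so that the best location is unique at each of these steps. Let $S$ consist of $o$ and at most one location per cell. Let $x\ne y$ be locations in cells without a center, with $x$ in cell $i$. Exchanging $x$ and $y$ if necessary, assume $y\ne b_i$.

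In $S+x$, all of cell $i$ is served by $x$. Fix an assignment of the points to $S+x$ with this property, and any assignment to $S+y$. The difference $F$ of their costs is continuous in $(b_1,\dots,b_q)$. Let $y'$ serve $b_i$ in the second assignment, and let $b_i$ alone vary.

- If $x\ne b_i$, then $F=|b_i-x|-|b_i-y'|+\text{const}$, with $y'\ne x$. Its gradient is nonzero off a line.
- If $x=b_i$, then $F=\sum_{p\in Q}|b_i-p|-|b_i-y'|+\text{const}$, where $Q$ consists of the other points served by $b_i$. The Laplacian of $F$ is $(d-1)\big(\sum_{Q}|b_i-p|^{-1}-|b_i-y'|^{-1}\big)$. It is positive, because $Q$ contains the $10w$ points at $a_i$, the location nearest to $b_i$.

In both cases the zero set of $F$ is closed and has empty interior. There are finitely many such sets, and we choose $(b_1,\dots,b_q)$ outside their union.

**Perturbation.** Let $x_i$ be one of $x_i^\pm$ which is not opened during steps $1,\dots,q$. For small $\eta>0$, move $x_i$ and $e$, together with their points, so that

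$$|x_i|=R-i\eta,\qquad w|x_i-a_i|=w+(q-i)\eta+\frac{\eta}{i+1},\qquad (M+1)r=w+q\eta .$$

Since $0,a_i,x_i$ are not collinear, this is possible with displacements tending to zero with $\eta$. Take $\eta$ so small that $q\eta<r$, that the strict inequalities on distances persist, and that steps $0,\dots,q$ open the same locations as before.

**Opening of the $a_i$.** Now every cell has a center. A cell point can be a client only of points of its own cell. The only other possible client of a cell point is $z$, which contributes at most $q\eta$.

Suppose $a_i$ is not open. Its gain is at least $9w$. It also beats the other locations of its cell: opening $a_i$ leaves a cost below $3w$ in the cell, while opening another location leaves at least $9w$. On the other hand $e$, $z$, and all points of the cells whose $a_i$ is open have gain below $2w$. So the next steps, at most $q$ in number, open exactly the missing $a_i$.

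**The costly steps.** Suppose that $x_1,\dots,x_j$ have then been opened, with $0\le j<q$. The distance from $z$ to the centers is $R-j\eta$. The gains are

$$\Delta(x_i)=w|x_i-a_i|+(i-j)\eta=w+(q-j)\eta+\frac{\eta}{i+1}\qquad(i>j),$$

$$\Delta(e)=Mr+(r-j\eta)=w+(q-j)\eta ,$$

and all other gains are at most $w$. Hence $x_{j+1}$ is opened next.

For $j\ge1$, its gain is strictly less than $w+(q-j+1)\eta$, the gain of $e$ one step earlier. By Lemma 1 (iii), all $M$ points at $e$ are evaluated. This gives $M(q-1)$ evaluations within $3q+1\le k$ steps. $\square$

*Remark :* Coincident points are not essential. After a small enough perturbation, the steps considered are still greedy steps of the original instance, and the strict inequalities which force evaluations persist. The points may therefore be distinct and rational.

The proof uses only property (iii) of Lemma 1. It thus applies to any procedure which dismisses a candidate only on the basis of a gain computed for it at the current or an earlier step. It does not apply to procedures which exploit the coordinates in other ways.

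## V - THE SCALES OF A GREEDY RUN

In this section $d\ge1$. In all upper bounds, "step" means a step $t\ge1$ with $g_t>0$. The other steps cost at most two evaluations per point.

The *level* of step $t$ is $\lfloor\log g_t\rfloor$. Its *class* is the power of two $\lambda$ such that $\lambda\le m_t(s_t)<2\lambda$. Put $r_t=\delta_t(s_t)$. By Lemma 2 (i) and (iii), a step of class $\lambda$ satisfies

$$c\,g_t/\lambda\le r_t\le2g_t/\lambda.\tag{2}$$

In particular, the centers opened by steps of class $\lambda$ with gains in $[g,2g)$ are at least $cg/\lambda$ apart.

A run may have many levels. We show that only $O(\log 2n)$ of them matter to any one point.

**Lemma 3 :** *Let $\varepsilon=1/32$ and $K=128C_0$. Let $x\in P$ and $0\le a<b\le\infty$, and suppose that at most $\varepsilon N(x,a)$ points satisfy $a<|p-x|<b$. Then there is at most one step $t$ such that $Ka\le\rho_t(x)\le b/K$ and $x$ is a client of $s_t$.*

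*Proof :* Consider such a step, and write $s=s_t$, $\rho=\rho_t(x)$ and $M=N(x,a)$. Call the $M$ points within distance $a$ of $x$ the *core*. The definition of $\rho$ gives $\frac34M\rho\le g_t\le2M\rho$. Also $|s-x|<\delta_t(x)\le2\rho$, so $r_t\le4\rho$.

A client of $s$ at distance at least $b$ from $x$ is at distance at least $K\rho/2$ from $s$. By Lemma 2 (ii), there are at most $4C_0M/K=\varepsilon M$ of these. So $s$ has at most $2\varepsilon M$ clients outside the core, and together they contribute at most $M\rho/4$.

Some core point therefore contributes at least $\rho/2$. The function $\delta_t(p)-|p-s|$ is 2-Lipschitz in $p$, and $a\le\rho/K$. Hence all core points are clients of $s$, and $\delta_t(x)\ge\rho/2-a>4a$.

Summing over the clients of $s$, we get

$$0\ge\Delta_t(x)-\Delta_t(s)\ge\sum\big(|p-s|-|p-x|\big)\ge M(|s-x|-2a)-2\varepsilon M|s-x|.$$

So $|s-x|\le4a$. Thus $\delta_t(x)>4a\ge\delta_{t+1}(x)$, which can hold for only one $t$. $\square$

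**Lemma 4 :** *Let $x\in P$ and $M\ge1$, and let $I$ be the interval of steps with $M\le m_t(x)<2M$. Then:*

*(i) the steps of $I$ at which $x$ is a client of $s_t$ have at most $C$ distinct levels;*

*(ii) the steps of $I$ at which $x$ is evaluated have at most $C$ distinct levels.*

*Proof :* (i) Fix a constant integer $J$ with $(1+\varepsilon)^J\ge4$. For $0\le i\le J$, let $a_i$ be the least $a\ge0$ such that $N(x,a)\ge(1+\varepsilon)^iM$, or $\infty$ if there is none. By (1), $a_0\le\rho_t(x)<2a_J$ on $I$.

Lemma 3 applies to each pair $a_i<a_{i+1}$. So, with at most $J$ exceptions, the steps considered have $\rho_t(x)$ within a factor $K$ of some $a_i$. The assertion follows, since $M\rho_t(x)\le g_t<2M\rho_t(x)$.

(ii) Let $t<t'<t''$ be evaluations of $x$ in $I$, with $g_{t''}<g_{t'}/(4C_0)$. Lemmas 1 (i) and 2 give

$$\delta_{t''}(x)\le\frac{2g_{t''}}{M}<\frac{g_{t'}}{2C_0M}\le\frac{\Delta_t(x)}{2C_0M}\le\delta_t(x).$$

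So $x$ is a client of $s_\tau$ for some $\tau\in[t,t'')$.

Now keep one evaluation per level, and divide those kept into consecutive groups of a large constant size. Each full group yields such a step $\tau$, and different groups yield different levels. By (i), there are at most $C$ groups. $\square$

**Lemma 5 :** *Let $Q\subset P$. There are at most $C|Q|/\lambda$ steps $t$ of class $\lambda$ such that all clients of $s_t$ belong to $Q$.*

*Proof :* Call a client of $s_t$ *near* if its distance to $s_t$ is below $2C_0r_t$. By Lemma 2 (ii), the other clients contribute at most $g_t/2$ in total. So there are at least $g_t/(2r_t)\ge\lambda/4$ near clients.

A near client $p$ satisfies

$$r_t<2\delta_t(p)\le4\rho_t(p),\qquad \rho_t(p)\le\rho_t(s_t)+2C_0r_t\le Cr_t .$$

By (2), $c\lambda\le m_t(p)\le C\lambda$. By Lemma 4 (i), the steps of class $\lambda$ at which a given $p$ is a near client have at most $C$ levels.

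Within one level, with gains in $[g,2g)$, the centers of these steps lie within $Cg/\lambda$ of $p$ and are $cg/\lambda$ apart. So $p$ is a near client at most $C$ times in class $\lambda$. Double counting ends the proof. $\square$

Fix now a point $e\in P$. Call a level *active* if $e$ is evaluated at some step of that level. By Lemma 4 (ii), the evaluations of $e$ up to step $t$ have at most

$$C\log\big(2n/m_t(e)\big)\tag{3}$$

distinct levels.

Call step $t$ *relevant* if $\Delta_{t+1}(e)<\Delta_t(e)$. In that case $e$ and $s_t$ have a common client $z_t$. The open ball about $z_t$ of radius $R_t=\delta_t(z_t)$ contains $e$ and $s_t$, and no point of $S_t$. Writing $D_t=|s_t-e|$, we have

$$D_t<2R_t\le2g_t.\tag{4}$$

## VI - THE EXAMPLES ARE WORST POSSIBLE

**Theorem 2 :** *Let $d\ge2$. On any $n$ points of $\mathbb R^d$, a complete run of (AG) evaluates each point $O(n^{1-1/d})$ times.*

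A point is evaluated at most once per step. Theorems 1 and 2 therefore give $T_d(n,k)=\Theta(n\min\{k,n^{1-1/d}\})$.

The proof rests on the fact that a center of large class cannot lie deep inside one of the balls just defined. If $t$ is relevant and $t'$ is any step of class $\lambda$, then

$$|s_{t'}-z_t|\ge R_t-2g_t/\lambda.\tag{5}$$

Indeed $R_t\le|z_t-s_{t'}|+\delta_t(s_{t'})$. The last term is zero if $t'<t$. Otherwise $m_t(s_{t'})\ge\lambda$, and Lemma 2 (i) bounds it by $2g_t/\lambda$.

**Lemma 6 :** *Consider relevant steps of class $\lambda$ with gains in $[g,2g)$.*

*(i) At most $C(1+\ell\lambda/g)^{d-1}$ of them have $D_t\ge\ell/2$ and $s_t$ in a given ball of radius $\ell$.*

*(ii) At most $C(1+D\lambda/g)^{d-1}$ of them have $D_t\le D$. In particular there are at most $C\lambda^{d-1}$ in all.*

*Proof :* Put $h=g/\lambda$, so that the centers are $ch$ apart.

(i) If $\ell\le100h$, a volume argument suffices. Otherwise (4), and (5) with $t'=t$, give

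$$L_t:=|z_t-s_t|\ge\ell/4-4h\ge\ell/5 .$$

Divide the steps into $C$ groups. In each group, the centers are within $\ell/20$ of each other, and the unit vectors $\nu_t=(z_t-s_t)/L_t$ are within $1/4$ of a fixed unit vector $\nu$.

Take two centers of one group whose projections on $\nu^\perp$ are within $h$ of each other. Name them so that $y=s_{t'}-s_t$ satisfies $\langle y,\nu\rangle\ge0$. Then $\langle y,\nu_t\rangle\ge\frac34|y|-h$, and

$$R_t-4h\le|s_{t'}-z_t|\le L_t-\langle y,\nu_t\rangle+\frac{|y|^2}{2L_t}\le R_t-\tfrac58|y|+h .$$

So $|y|\le8h$. A cylinder of direction $\nu$ whose section has diameter $h$ therefore contains at most $C$ centers of the group. The ball is covered by $C(\ell/h)^{d-1}$ such cylinders.

(ii) Apply (i) to the balls about $e$ of radii $D,D/2,\dots$, down to $h$. Since $d\ge2$, the bounds form a geometric series. At most $C$ centers lie within $h$ of $e$. Finally, $D_t<4g$ by (4). $\square$

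Summing Lemma 6 over the levels would lose a logarithm. The next lemma avoids this, by showing that different levels compete for the directions seen from $e$.

**Lemma 7 :** *For every $\Gamma>0$, at most $C\lambda^{d-1}$ relevant steps of class $\lambda$ have their gain in $[\Gamma\lambda^{-1/4},\Gamma]$.*

*Proof :* By Lemma 6 (ii), we may assume $\lambda$ larger than any given constant. Put $\beta=1/\log\lambda$. There are $O(1/\beta)$ levels in the range. In each, at most $C(\beta\lambda)^{d-1}\le C\beta\lambda^{d-1}$ of our steps have $D_t\le\beta g_t$. It remains to count the set $T$ of those with

$$\beta g_t<D_t<2g_t .$$

Put $v_t=(s_t-e)/D_t$. We first show that, for $t,t'\in T$ with $D_{t'}\le D_t$,

$$|s_t-s_{t'}|\le4g_t\big(|v_t-v_{t'}|+\lambda^{-1/2}\big).\tag{6}$$

Write $D=D_t$, $D'=D_{t'}$ and $\alpha=|v_t-v_{t'}|$. The point $y=e+D'v_t$ lies on the segment from $e$ to $s_t$, whose ends are within $R_t$ of $z_t$. Hence $|y-z_t|^2\le R_t^2-D'(D-D')$, and so

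$$|y-z_t|\le R_t-\frac{D'(D-D')}{2g_t}.$$

Since $|s_{t'}-y|=D'\alpha$, inequality (5) gives

$$D-D'\le2g_t\alpha+\frac{4g_t^2}{\lambda D'}.$$

Now $D'>\beta\lambda^{-1/4}g_t\ge\lambda^{-1/2}g_t$. Adding $D'\alpha\le2g_t\alpha$ proves (6).

Put $J=\lceil\log(4/\beta)\rceil$ and $\theta_i=\beta^{i+2}$ for $0\le i\le2J$. As $\theta_{2J}=2^{-O((\log\log\lambda)^2)}$, all $\theta_i$ are at least $\lambda^{-1/2}$.

If $|v_t-v_{t'}|\le\theta_0$ and $D_{t'}\le D_t$, then (6) gives $|s_t-s_{t'}|\le8\beta D_t\le D_t/2$. So $D_t$ and $D_{t'}$ are within a factor 2. The two gains are then within a factor $4/\beta$, and the two levels differ by at most $J$.

For $t\in T$, let $\varphi_i(t)$ be the lowest level of a step $t'\in T$ with $|v_{t'}-v_t|\le\theta_i$. Then

$$\varphi_0(t)\le\varphi_1(t)\le\dots\le\varphi_{2J}(t)\le\varphi_0(t)+J .$$

So $\varphi_i(t)=\varphi_{i+1}(t)$ for at least half of the indices $i<2J$. Fix an $i$ for which this equality holds for at least half of the steps of $T$, and call these steps *stable*. A stable step $t$ has a *witness* $t^*\in T$, of level $\varphi_i(t)$, with $|v_{t^*}-v_t|\le\theta_{i+1}$.

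Cut the unit sphere into $C\theta_i^{1-d}$ pieces of diameter at most $\theta_i/2$. Consider the stable steps whose directions lie in one piece. If $t,t'$ are two of them, the direction of $t^*$ is within $\theta_i$ of $v_{t'}$, so $\varphi_i(t')\le\varphi_i(t)$. By symmetry, all their witnesses have the same level, say with gains in $[g,2g)$.

The stable steps of the piece then have gains in $[g,8g/\beta)$. By (6),

$$|s_t-s_{t^*}|\le4\cdot\frac{8g}{\beta}\cdot2\theta_{i+1}=64g\theta_i ,$$

and the centers of two witnesses are within $16g\theta_i$ of each other. So all these $s_t$ lie in a ball of radius $\ell=80g\theta_i$. They also satisfy $D_t>\beta g\ge\ell$.

Apply Lemma 6 (i) to each level. The piece contains at most

$$\sum_{j=0}^{J}C\big(1+80\,\theta_i\lambda2^{-j}\big)^{d-1}\le C(\theta_i\lambda)^{d-1}$$

stable steps, where we used $\theta_i\lambda2^{-J}\ge1$. Summing over the pieces gives $|T|\le C\lambda^{d-1}$. $\square$

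*Proof of Theorem 2 :* Let $n\ge2$. Suppose $t<t'$ are consecutive evaluations of $e$ of the same level, and $e\ne s_{t'}$. By Lemma 1 (ii), some step of $[t,t')$ is relevant. By (3), there are $O(\log n)$ active levels. It is therefore enough to count the relevant steps of active levels.

By Lemma 6 (ii), the classes $\lambda<n^{1/(2d)}$ account for

$$O\big(n^{(d-1)/(2d)}\log n\big)=O(n^{1-1/d})$$

of them.

For the other classes, divide all levels into *blocks* of $\lceil\log6n\rceil$ consecutive levels. Number the blocks containing an active level $1,2,\dots$, in the order of the run.

Let $j\ge3$, and let $\tau$ be an evaluation of $e$ in block $j-2$. By (3), $m_\tau(e)\le Cn2^{-cj}$. A relevant step $t$ of block $j$ has

$$g_t\le g_\tau/(6n)\le\rho_\tau(e)/6 .$$

By (4) and Lemma 2 (i), all clients of $s_t$ are within $3g_t\le\rho_\tau(e)/2$ of $e$. By (1), they belong to a family of at most $n_j=Cn2^{-cj}$ points, which is the same for the whole block. This conclusion holds trivially for $j=1,2$.

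For $\lambda\ge n^{1/(2d)}$, a block is covered by $C$ ranges of the kind in Lemma 7. By Lemmas 5 and 7, block $j$ contains at most

$$C\min\{\lambda^{d-1},\,n_j/\lambda\}$$

relevant steps of class $\lambda$. The sum over the powers of two $\lambda$ is $O(n_j^{1-1/d})$. The sum over $j$ is $O(n^{1-1/d})$. $\square$

Two examples show that equal demands and unsquared distances are both needed. Lemma 1 remains valid in both, since it uses only submodularity. We assume $n$ and $k$ larger than a constant.

*Example 1 : weighted customers in the plane.* Take $q=\min\{\lfloor(k-1)/3\rfloor,\lfloor n/10\rfloor\}$, and build the instance of section IV with $q$ cells and a sufficiently large number of points. Merge the points at each location other than $e$ into one weighted point. Merge those at $e$ into $n-4q-2$ weighted points. No gain changes, so (AG) makes $\Omega(nk)$ evaluations on these $n$ weighted points.

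*Example 2 : squared distances on the line.* Let $q=\lfloor k/4\rfloor$, and start with $n-2q$ points at $0$. For $j=1,\dots,q$, add a point $y_j>0$ sufficiently far beyond all earlier ones. Then add the mean $z_j$ of all points placed so far.

The greedy order begins $z_q,y_q,z_{q-1},y_{q-1},\dots$ To see this, recall that the mean minimizes the sum of squared distances, so $z_q$ comes first. Once $z_j$ is open, let $h\ge2$ be the number of points below it. Their gains are at most $hz_j^2$, while that of $y_j$ is asymptotic to $h^2z_j^2$. After $y_j$ is opened, these $h$ points are all clients of each other, and the best of them is their mean $z_{j-1}$.

At the step selecting $y_j$, the gain of $0$ is at least $z_j^2$. Two steps later, the maximum gain is at most $y_{j-1}^2<z_j^2$. By Lemma 1 (iii), there are $\Omega(nk)$ evaluations.

## VII - THE CASE OF THE LINE

**Theorem 3 :** *For $1\le k\le n$, $T_1(n,k)=\Theta(n\log2k)$.*

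*Proof :* **Lower bound.** Let $h=\lfloor\log k\rfloor$ and $\kappa=1/(10n)$. Distribute the points as evenly as possible over the $2^h$ locations $\sum_{i=1}^hb_i\kappa^i$, $b_i\in\{0,1\}$. A *$j$-cluster* is obtained by fixing $b_1,\dots,b_j$.

After step 0, a point has gain at least $\kappa^j/2$ if its $j$-cluster has no center. Otherwise its gain is at most $2n\kappa^{j+1}=\kappa^j/5$. So the first $2^j$ centers lie in different $j$-clusters, and $g_{2^j}\le\kappa^j/5$ for $j<h$.

Let $2\le j<h$. After step $2^{j-1}$, at least $n/8$ points lie in $j$-clusters without a center. By Lemma 1 (iii), each is evaluated at a step of $(2^{j-1},2^j]$. With step 0, this gives $\Omega(n\log2k)$ evaluations.

**Upper bound.** Let $\tau$ be the last step. Apply Lemma 2 (iv) to each $z\in S_\tau$, with $D=g_\tau/M$. It shows that at most $C_0kM$ points have $m_\tau\le M$. By (3), the number of active levels, summed over all points $e$, is at most

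$$C\sum_{j\ge0}\min\{n,\,C_0kn2^{-j}\}=O(n\log2k).$$

Put $A=40C_0$. Call step $t$ *short* for $e$ if it is relevant and $r_t<A\rho_t(e)$. The step which selects $e$ is short for $e$.

If $t$ is relevant for $e$, then $e$ lies in the same component of $\mathbb R\setminus S_t$ as $s_t$. Apply Lemma 2 (iv) to the ends of that component, and use (2). A step of class $\lambda$ is thus short for at most $C\lambda$ points. By Lemma 5 with $Q=P$, the number of pairs $(e,t)$ with $t$ short for $e$ is at most

$$\sum_{\lambda\le n}C\lambda\min\{k,\,n/\lambda\}=O(n\log2k).$$

It now suffices to show that $e$ is evaluated at most four times in an interval of steps which have the same level and are not short for $e$.

Let $t_0$ be its first evaluation in the interval, and $r=\delta_{t_0}(e)$. If $r=0$, there is no further evaluation, by Lemma 1 (i). Otherwise choose coordinates so that a nearest center is at $0$ and $e=r$.

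Put $\xi=Ar/2$. A relevant step of the interval has $r_t\ge A\delta_t(e)/2$, so it does not change $\delta_t(e)$. Neither does an irrelevant step. Hence the centers of the relevant steps from $t_0$ on lie to the right of $e$ and form a decreasing sequence. They are at least $\xi$ from each other and from $0$.

By Lemma 1 (ii), two evaluations in the interval are separated by a relevant step. So we may assume that it has at least three relevant steps from $t_0$ on. Let $t_1<t_2<t_3$ be the last three, with centers $x>y>z$. We shall prove

$$g_{t_1}>\Delta_{t_0}(e).\tag{7}$$

By Lemma 1 (i), there is then no evaluation of $e$ in $(t_0,t_1]$. There are at most three afterwards, as required.

Let $p$ be a client of $y$ at step $t_2$, with contribution $u_p\le y$. Then $y/2<p<x$. At step $t_1$ there is no center in $(0,x+\xi)$. So

$$\delta_{t_1}(p)\ge\min\{p,\,x+\xi-p\},\qquad\delta_{t_2}(p)\le x-p .$$

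There are two cases.

- If $\delta_{t_2}(p)\le p-\xi/2$, the contribution of $p$ to $y$ fell by at least $\xi/2$ between $t_1$ and $t_2$.
- Otherwise $u_{t_2}(p,z)\ge\min\{z,2p-z\}-\xi/2\ge\xi/2$. The contribution of $p$ to $z$ then falls by at least $\min\{\xi/2,u_p\}$ at step $t_2$.

In both cases the fall is at least $\xi u_p/(2y)$. Since the $u_p$ sum to $g_{t_2}$,

$$g_{t_1}-g_{t_3}\ge\big(\Delta_{t_1}(y)-\Delta_{t_2}(y)\big)+\big(\Delta_{t_2}(z)-\Delta_{t_3}(z)\big)\ge\frac{\xi g_{t_2}}{2y}=\frac{10C_0r\,g_{t_2}}{y}.$$

On the other hand, $\Delta_{t_2+1}(e)=\Delta_{t_3}(e)\le g_{t_3}$. Between $t_0$ and $t_2+1$, only clients of $e$ lying beyond $y/2$ change their contribution. They are at distance at least $y/4$ from $e$. By Lemma 2 (ii), they number at most $4C_0g_{t_0}/y\le8C_0g_{t_2}/y$, and each contributes at most $r$. Therefore

$$\Delta_{t_0}(e)\le g_{t_3}+\frac{8C_0r\,g_{t_2}}{y}<g_{t_1},$$

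which is (7). $\square$

## REFERENCES

[1] MINOUX (M.) "Accelerated greedy algorithms for maximizing submodular set functions". Optimization Techniques, Lecture Notes in Control and Information Sciences 7, Springer (1978) pp. 234-243.

[2] LESKOVEC (J.), KRAUSE (A.), GUESTRIN (C.), FALOUTSOS (C.), VANBRIESEN (J.), GLANCE (N.) "Cost-effective outbreak detection in networks". Proc. KDD (2007) pp. 420-429.

[3] KAUFMAN (L.), ROUSSEEUW (P.J.) "Finding groups in data: an introduction to cluster analysis". Wiley (1990).

[4] HSU (D.), TELGARSKY (M.) "Greedy bi-criteria approximations for k-medians and k-means". arXiv:1607.06203 (2016).

[5] BADANIDIYURU (A.), VONDRÁK (J.) "Fast algorithms for maximizing submodular functions". Proc. SODA (2014) pp. 1497-1514.

[6] MIRZASOLEIMAN (B.), BADANIDIYURU (A.), KARBASI (A.), VONDRÁK (J.), KRAUSE (A.) "Lazier than lazy greedy". Proc. AAAI (2015), arXiv:1409.7938.

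[7] TIWARI (M.), ZHANG (M.J.), MAYCLIN (J.), THRUN (S.), PIECH (C.), SHOMORONY (I.) "BanditPAM: almost linear time k-medoids clustering via multi-armed bandits". Proc. NeurIPS (2020).

[8] HAR-PELED (S.), MENDEL (M.) "Fast construction of nets in low-dimensional metrics and their applications". SIAM J. Computing 35 (2006) pp. 1148-1184.

[9] METTU (R.R.), PLAXTON (C.G.) "The online median problem". SIAM J. Computing 32 (2003) pp. 816-832.

[10] RUPPERT (J.) "A Delaunay refinement algorithm for quality 2-dimensional mesh generation". J. Algorithms 18 (1995) pp. 548-585.
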